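# Necessary and Sufficient Conditions for the Universal Consistency of Radial Kernel Regression, with and without a Mesh

Claude

*Autonomous unpublished manuscript*

**Abstract:** A regression function can be estimated by radial kernel averages, evaluated directly or interpolated from the nodes of a finite element mesh. This work determines exactly when the method converges for every distribution of independent, identically distributed data. The kernels form an arbitrary sequence of bounded, non-increasing radial functions, continuous at the origin and vanishing at infinity. The mesh, if present, has non-negative shape functions and is no coarser than the kernel. For $1<p<\infty$, two explicit conditions on the kernels are necessary and sufficient for the $L^p$ error to tend to zero whenever the response has a finite $p$-th moment. The conditions are the same for convergence in probability, in mean and almost surely. For $p=1$ a third condition is required, which for a kernel of fixed shape means uniform exponential decay. In particular, the Nadaraya–Watson estimate with any integrable kernel of this kind is strongly universally consistent in $L^2$ for all widths with $\omega_n\to0$ and $n\omega_n^d\to\infty$.

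**Keywords:** radial kernels; local mesh support; nonparametric regression; strong universal consistency; maximal inequalities

## 1. Introduction

In most modelling problems the experimental points are scattered according to an unknown law, which may have atoms, gaps or a lower-dimensional support. The responses may also contain very large values. A general-purpose regression method should converge in all these situations.

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$. Let $\mu$ be the law of $X$ and $f(x)=E[Y\mid X=x]$. Given a radial function $\Phi_n$, the weighted average at a point $\zeta$ is

$$c_*(\zeta)=\frac{\sum_{i\le n}Y_i\,\Phi_n(|X_i-\zeta|)}{\sum_{i\le n}\Phi_n(|X_i-\zeta|)},\qquad \frac00=0. \tag{1}$$

This is the Nadaraya–Watson estimate. Navarro-González, Villacampa, Cortés-Molina and Ivorra [1] compute it at the nodes $\zeta_j$ of a mesh and interpolate with the shape functions $N_j$:

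$$\hat z_n(x)=\sum_jN_j(x)\,c_*(\zeta_j)=\sum_{i\le n}W_{ni}(x)\,Y_i. \tag{2}$$

They admit any parameterized radial function satisfying two decay conditions, and they choose the mesh complexity by inspecting the data. Their error bound concerns a continuum of observations at interior points. It does not say which kernels and complexities make

$$\Delta_n(p)=\int|\hat z_n-f|^p\,d\mu \tag{3}$$

tend to zero for scattered samples. A method is called *universally consistent in $L^p$* if this happens for every distribution with $E|Y|^p<\infty$, and *strongly* so if the convergence is almost sure.

The present work gives necessary and sufficient conditions. They cover all sequences of bounded, non-increasing radial functions that are continuous at zero and vanish at infinity, with no mesh or with a mesh no coarser than the kernel.

Section 2 reviews earlier results and the tools used. Section 3 states and proves the theorem and applies it to particular kernels, including the algorithm of [1]. Section 4 discusses its scope.

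## 2. Materials and Methods

### 2.1. Consistency of Kernel Estimates

Stone [2] gave general conditions on the weights for convergence in mean, and verified them for nearest neighbours by covering the space with cones. For (1), convergence in mean was proved in [3,4] for bounded, compactly supported kernels that are bounded below near the origin. Pointwise convergence was obtained from the differentiation of measures in [5]. It was extended in [6] to kernels $\varphi(r/\omega_n)$ with $r^d\varphi(r)\to0$.

The closest predecessor of the theorem below is the equivalence theorem of Devroye and Krzyżak [7]. It treats bounded responses and a fixed regular kernel, for which weak and strong convergence are both equivalent to $\omega_n\to0$ and $n\omega_n^d\to\infty$.

Almost sure convergence under the minimal moment condition is more delicate. It is known for nearest neighbours [8] and for recursive and modified estimates [9]. Walk proved it in $L^2$ for the window kernel with special width sequences [10]. He also treated smooth kernels, the Gaussian included, with regular width sequences [11]. The non-integrable kernel $r^{-d}$ was studied in [12] for designs with a density. Recent work [13] weakens Stone's domination condition for nearest neighbours in metric spaces, under additional moment assumptions.

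To the author's knowledge, strong universal consistency for general radial kernels and arbitrary width sequences was not known, nor was a characterization of the admissible kernels. The proof below follows the usual division into bounded and large responses [9]. Its new ingredients are bounds for the large responses that hold simultaneously for all kernels of a class and all sample sizes in a dyadic range.

### 2.2. Cones, Coverings and Differentiation

Two classical results will be used. By the differentiation theorem [14, Theorem 2.12], for $\mu$-almost every $x$ the limit

$$\rho(x)=\lim_{r\to0}\frac{\mu(B(x,r))}{\operatorname{vol}B(x,r)}$$

exists in $(0,\infty]$. By Burkholder's inequality [15], martingale differences satisfy $\|\sum D_i\|_q^2\le C_q\sum\|D_i\|_q^2$ for $q\ge2$.

As in [2], write $\mathbb R^d$ as a union of $\gamma=\gamma(d)$ closed cones with vertex $0$, such that any two unit vectors of one cone are at distance at most $1/4$. Let $u,v$ lie in the same cone, with $|u|\le|v|$. Inserting the point $|u|v/|v|$ gives

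$$|v-u|\le|v|-\tfrac34|u|. \tag{4}$$

For a ball $B$, let $\frac12B$ be the concentric ball of half the radius. The next statement is a finite case of Morse's covering theorem [16].

**Proposition 1.** *Given finitely many open balls $B_j$ and points $x_j\in\frac12B_j$, some subfamily covers all the $x_j$ and covers no point of $\mathbb R^d$ more than $12\gamma$ times.*

**Proof:** Examine the balls in order of non-increasing radius $r_j$. Keep $B_j$ if $x_j$ is not yet covered.

Suppose that a point, taken as the origin, lies in two kept balls $B_j$ and $B_l$, with $B_j$ examined first and $x_j,x_l$ in the same cone. Then $|x_j|<\frac32r_j$. By convexity, $B_j$ contains $B(\lambda x_j,\lambda r_j/2)$ for $0<\lambda\le1$.

Since $x_l\notin B_j$, we have $x_l\neq0$. If $|x_l|\le|x_j|$, the value $\lambda=|x_l|/|x_j|$ gives $|x_l-\lambda x_j|<\frac38\lambda r_j$, a contradiction. Hence $|x_l|>|x_j|$. Then $|x_l-x_j|\ge r_j/2$ and (4) give $|x_l|\ge|x_j|+r_j/8$.

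Let $r$ be the last radius occurring for this cone. The norms increase by at least $r/8$ at each step and end below $\frac32r$. There are therefore at most 12 such balls per cone. □

## 3. Results

### 3.1. Radial Models and the Equivalence Theorem

**Definition 1.** A *profile* is a non-increasing function $\Phi:[0,\infty)\to[0,1]$ with $\Phi(0)=\Phi(0+)=1$ and $\Phi(r)\to0$ as $r\to\infty$.

**Definition 2.** A *mesh of size $h$* consists of countably many nodes $\zeta_j$ and Borel functions $N_j\ge0$, with $\sum_jN_j=1$ on $\mathbb R^d$ and $N_j(x)=0$ for $|x-\zeta_j|>h$. Size $h=0$ means that no mesh is used, so that $\hat z_n=c_*$. For $\theta\in(0,1]$, a *$\theta$-model* is a profile together with a mesh such that

$$\Phi(10h)\ge\theta. \tag{5}$$

Condition (5) is automatic without a mesh. In [1], $\Phi(r)=e^{-(cr)^2}$ and the elements are cubes of edge $1/c$, where $c$ is the complexity. This is a $\theta$-model with $\theta=e^{-100d}$ for every $c$.

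The coefficients of the $Y_i$ in (1) will be called *nodal weights*. The vector $(W_{ni}(x))_i$ is a convex combination of vectors of nodal weights, so $\sum_iW_{ni}\le1$. Also, (5) gives

$$\theta\,\Phi(2|y-x|)\le\Phi(|y-\zeta|)\le\theta^{-1}\Phi(|y-x|/2)\qquad\text{if }|\zeta-x|\le h. \tag{6}$$

Indeed, monotonicity suffices on the left when $|y-x|\ge h$ and on the right when $|y-x|\ge2h$, and (5) covers the remaining cases.

**Definition 3.** A *terrace* of $\Phi$ is an interval $[a,b]$, with $0\le a<b$, such that $\Phi(b)\ge\Phi(a)/2>0$. A *staircase* is a sequence of terraces $[a_1,b_1],\dots,[a_m,b_m]$ with

$$\Phi(a_j)\le\tfrac12\Phi(b_{j-1}),\qquad b_j-a_j\ge b_{j-1}\qquad(j\ge2). \tag{7}$$

The supremum of the lengths $m$ of all staircases is denoted by $L(\Phi)$.

In a staircase $a_j>b_{j-1}$, and hence $b_j\ge2b_{j-1}$. For a sequence of profiles, put

$$V_n=\int_{|x|\le1}\Phi_n(|x|)\,dx,\qquad Q_n=\int_{|x|\le1}\Phi_n(|x|)^2\,dx,$$

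and consider the following conditions:

- **(A)** $\Phi_n(\delta)/V_n\to0$ for every $\delta>0$.
- **(B)** $\liminf nV_n>0$ and $Q_n/(nV_n^2)\to0$.
- **(C)** $\limsup L(\Phi_n)<\infty$.

**Theorem 1.** *Fix $d$ and $\theta$, and let $\hat z_n$ be given by a deterministic sequence of $\theta$-models.*

*(a) If (A) and (B) hold, then $\Delta_n(p)\to0$ almost surely and in mean, for every distribution in each of the following cases:*

- *(i) $1<p<\infty$ and $E|Y|^p<\infty$;*
- *(ii) $p=1$ and $E[|Y|\log^+|Y|]<\infty$;*
- *(iii) $p=1$, $E|Y|<\infty$ and (C) holds.*

*(b) If, for some $1\le p<\infty$, $\Delta_n(p)\to0$ in probability for every distribution with $X$ and $Y$ bounded, then (A) and (B) hold.*

*(c) If $\Delta_n(1)\to0$ in probability for every distribution with $E|Y|<\infty$, then (C) holds.*

*Thus universal consistency in $L^p$, whether in probability, in mean or almost surely, is equivalent to (A) and (B) for $1<p<\infty$, and to (A), (B) and (C) for $p=1$.*

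Below, $C$ denotes a constant depending only on $d,\theta,p$ and, where one is assumed, a bound for $L(\Phi)$. Finite families of points may contain repetitions. The number of members of a family $S$ in a set $U$ is written $\#_S(U)$.

### 3.2. A Maximal Inequality for Random Samples

The first step converts a combinatorial bound into a bound on $\mu$-measure with an exponential tail. Half of its proof is a backwards analysis in the sense of [17].

**Proposition 2.** *Let $G(S)\subset\mathbb R^d$ depend measurably and symmetrically on a finite family $S$, and shrink when a point is added to $S$. Suppose that every $S$ has at most $K$ members $x$ with $x\in G(S\setminus x)$. If $S$ consists of $2m$ independent points of law $\mu$, then*

$$\Pr\{m\,\mu(G(S))>2K+t\}\le e^{-t/4}.$$

**Proof:** Let $S_s$ be the first $s$ points. Let $\eta_s$ indicate that the $s$-th point lies in $G(S_{s-1})$, and put $H=\sum_{s=m+1}^{2m}\eta_s$.

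The unordered family $S_s$ and the later points determine all later indicators. Given this information, $\eta_s=1$ has probability at most $K/s$. Hence $E\,2^H\le(1+K/m)^m\le e^K$.

In the forward direction, $E[2^{-\eta_s}\mid S_{s-1}]\le e^{-\mu(G(S_{s-1}))/2}$. Since $G(S)\subset G(S_{s-1})$, it follows that $E[2^{-H}e^{m\mu(G(S))/2}]\le1$.

The Cauchy–Schwarz inequality now gives $E\,e^{m\mu(G(S))/4}\le e^{K/2}$, and Markov's inequality completes the proof. □

The following setting is used until the end of Section 3.4. Fix a power of two $\nu\ge4$, and let $S$ consist of the $X_k$ with even $k\le\nu$. For odd $i<2\nu$, let $g_i\ge0$ be a function of the odd-numbered observations. For $\nu\le n<2\nu$ and $u>0$, put

$$T(x)=\sum_{i\le n,\ i\text{ odd}}W_{ni}(x)\,g_i,\qquad I_u=\{i<2\nu\text{ odd}:g_i>u\}.$$

Everything proved in this setting also holds with the two parities exchanged.

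**Definition 4.** A *remainder* is a jointly measurable family of random variables $\xi_u\ge0$, $u>0$, that is the same for all $n\in[\nu,2\nu)$ and all models. It must vanish when $I_u$ is empty and satisfy

$$\Pr\{\xi_u>t\mid\text{odd-numbered observations}\}\le e^{-t/4}.$$

**Proposition 3.** *There is a remainder such that, simultaneously for all $n\in[\nu,2\nu)$, all $\theta$-models and all $u>0$,*

$$\mu\{T>2u/\theta\}\le\frac C\nu\Big(\frac1u\sum_{i\in I_u}g_i+\xi_u\Big). \tag{8}$$

**Proof:** Put $g_i=0$ for even $i$. If $T(x)>2u/\theta$, the nodal average of the $g_i$ exceeds $2u/\theta$ at some $\zeta$ with $|\zeta-x|\le h$.

The function $\Phi(\max(r,2h))$ lies between $\theta\Phi(r)$ and $\Phi(r)$. On the sample, it is a non-negative combination of indicators of closed balls with centre $\zeta$ and radius at least $2h$. On one of these balls the ordinary average of the $g_i$, $i\le n$, therefore exceeds $2u$.

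Enlarge that ball slightly to an open ball $B$ with rational centre and radius, containing the same sample points and with $x\in\frac12B$. Discard the terms with $g_i\le u$. Since $B$ contains an odd-numbered point,

$$\sum_{i\in I_u,\ X_i\in B}g_i>u\,(1+\#_S(B)). \tag{9}$$

Let $G(S)$ be the union of $\frac12B$ over all rational balls satisfying (9). It contains $\{T>2u/\theta\}$ and shrinks when $S$ grows.

If a member $x$ of $S$ lies in $G(S\setminus x)$, then $x\in\frac12B$ for a ball with $u\,\#_S(B)<\sum_{i\in I_u,X_i\in B}g_i$. By Proposition 1, the number of such members is at most $K=12\gamma u^{-1}\sum_{i\in I_u}g_i$. Apply Proposition 2 conditionally on the odd-numbered observations, and take $\xi_u=(\frac\nu4\mu(G(S))-2K)_+$. □

### 3.3. Staircases and the Total Weight of an Observation

Integrating (8) loses a logarithm when $p=1$. This subsection removes it when $L(\Phi)$ is bounded.

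**Proposition 4.** *Consider a $\theta$-model with $L(\Phi)\le L$. Take an observation $X_i$ as the origin, fix one of the cones $\Gamma$, and put*

$$\phi(r)=\sup\{W_{ni}(x):x\in\Gamma,\ |x|\ge r\}.$$

*If $\rho_1\le\dots\le\rho_K$ are the norms of any subfamily of $X_1,\dots,X_n$ lying in $\Gamma$, then $\sum_k\phi(\rho_k)\le C$.*

**Proof:** Suppose that $K_0\ge1$ of these points have norm below $9h$. If $x\in\Gamma$ and $|x|<9h$, then by (4) they all lie within $10h$ of every node used at $x$. Hence $W_{ni}(x)\le1/(\theta K_0)$. Such $x$ affect only the first $K_0$ terms, so they contribute at most $1/\theta$ to the sum. The supremum may thus be restricted to $|x|\ge9h$.

For $x,v\in\Gamma$ with $|x|\ge\max(9h,|v|)$, and $|\zeta-x|\le h$,

$$|\zeta-v|\le|\zeta|-|v|/2. \tag{10}$$

If $|v|\ge8h$, this follows from $|\zeta-v|\le|\zeta|+2h-\frac34|v|$. If $0<|v|<8h\le|\zeta|$, the directions of $\zeta$ and $v$ differ by at most $\frac14+2h/|x|\le\frac12$, and the argument for (4) applies.

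Put $r_q=\rho_{2^q}$ when $2^q\le K$, and $r_q=\infty$ otherwise. Let $w_q$ be the supremum of the nodal weight of $X_i$ over the nodes within $h$ of the shell

$$\{x\in\Gamma:\ |x|\ge9h,\ r_q\le|x|<r_{q+1}\},$$

with $w_q=0$ for an empty shell. By (10), $2^qw_q\le1$. The sum to be bounded is at most

$$\sum_q2^q\sum_{q'\ge q}w_{q'}\le2\sum_q2^qw_q.$$

It therefore suffices to show that, for each integer $t\ge1$, at most $Ct^2$ indices $q\ge1$ satisfy $2^qw_q>2^{-t}$.

For each such $q$, choose $x$ in the shell and a node $\zeta$ within $h$ of $x$ at which the weight exceeds $2^{-q-t}$. Put $s_q=|\zeta|$, so that $\Phi(s_q)>0$. By (10), the points of ranks $2^{q-1},\dots,2^q$ lie within $s_q-r_{q-1}/2$ of $\zeta$. Hence

$$\Phi(s_q-r_{q-1}/2)<2^{t+1}\Phi(s_q). \tag{11}$$

Let $q'\ge q+2$ be another such index. By (4), the distance from $\zeta$ to the points of ranks $2^{q'-1},\dots,2^{q'}$ is at most $h+r_{q'}-\frac34|x|\le r_{q'}-h\le s_{q'}$. Hence

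$$\Phi(s_{q'})<2^{t+1-(q'-q)}\Phi(s_q). \tag{12}$$

Moreover, $s_q\le2|x|\le2r_{q'-1}$.

Retain every $(2t+3)$-th of these indices, and call the corresponding radii $\sigma_1,\sigma_2,\dots$. For $l\ge2$, consider the interval $[s_q-r_{q-1}/2,s_q]$ that ends at $\sigma_l$. Its length is at least $\sigma_{l-1}/4$. By (11) and (12), $\Phi<\frac12\Phi(\sigma_{l-1})$ throughout it. In particular, $\sigma_l>\frac54\sigma_{l-1}$.

Divide this interval into $t+1$ equal parts. For $l\ge3$ they have positive length, and by (11) one of them is a terrace $[a_l,b_l]$. It satisfies

$$b_l\le\sigma_l,\qquad b_l-a_l\ge\frac{\sigma_{l-1}}{4t+4},\qquad\Phi(a_l)<\tfrac12\Phi(\sigma_{l-1}).$$

Since $(5/4)^{16t+16}\ge4t+4$, taking every $(16t+17)$-th of these terraces gives a staircase. Its length is at most $L$, which proves the bound $Ct^2$. □

Given a vertex $z$ and a cone $\Gamma$, a *sector* is the intersection of $z+\Gamma$ with an open or closed ball centred at $z$. The empty set and the whole of $z+\Gamma$ are included. The sectors of a given pair $(z,\Gamma)$ are totally ordered by inclusion.

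**Proposition 5.** *Fix $M$ pairs $(z,\Gamma)$, and let $S$ consist of $m$ independent points of law $\mu$. Let*

$$\Xi=\sup_U\{m\mu(U)-4\,\#_S(U)\},$$

*where $U$ ranges over the unions of one sector from each pair. Then $\Pr\{\Xi>5M+t\}\le e^{-t/4}$.*

**Proof:** The supremum can be restricted to rational radii, so it is measurable.

Let $U=U_1\cup\dots\cup U_M$ and $A_0=\emptyset$. Define successively $j_l=\lfloor m\mu(U_l\setminus A_{l-1})/2\rfloor$ and $A_l=A_{l-1}\cup U_l'$. Here $U_l'$ is the smallest sector of the $l$-th pair with $m\mu(U'_l\setminus A_{l-1})\ge2j_l$. It exists by continuity of $\mu$ from above, and it is contained in $U_l$.

The set $A_M\subset U$ is determined by $(j_1,\dots,j_M)$. With $J=\sum j_l$,

$$m\mu(A_M)\ge2J,\qquad m\mu(U)\le\sum_lm\mu(U_l\setminus A_{l-1})\le2J+2M.$$

The first inequality gives $E\,e^{-\#_S(A_M)}\le e^{-2(1-1/e)J}$. Summing over all possible sequences,

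$$E\,e^{\Xi/4}\le e^{M/2}\sum_{j_1,\dots,j_M\ge0}e^{J/2-2(1-1/e)J}\le e^{M/2}\sum_{j_1,\dots,j_M\ge0}2^{-J}\le e^{5M/4}.$$

Markov's inequality completes the proof. □

**Proposition 6.** *There is a remainder such that, simultaneously for all $n\in[\nu,2\nu)$, all $\theta$-models with $L(\Phi)\le L$ and all $u>0$,*

$$\int\sum_{i\in I_u,\ i\le n}W_{ni}\,d\mu\le\frac C\nu\,(|I_u|+\xi_u). \tag{13}$$

**Proof:** Define $\Xi$ from the $\gamma|I_u|$ pairs $(X_i,\Gamma)$ with $i\in I_u$. By Proposition 5, $\xi_u=(\Xi-5\gamma|I_u|)_+$ is a remainder.

For each pair $l=(X_i,\Gamma)$ with $i\le n$, let $\psi_l(x)=\phi(|x-X_i|)$ on $X_i+\Gamma$ and $\psi_l=0$ elsewhere, with $\phi$ as in Proposition 4. Then

$$\sum_{i\in I_u,\ i\le n}W_{ni}\le\min\Big(1,\sum_l\psi_l\Big)\le2\Big(1-\prod_l(1-\psi_l)\Big).$$

Let $\tau_l$ be independent uniform variables on $[0,1]$. The last bracket, evaluated at $x$, is the probability that $x$ belongs to the union of sectors $U=\bigcup_l\{\psi_l>\tau_l\}$. Therefore

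$$\frac\nu2\int\sum_{i\in I_u,\ i\le n}W_{ni}\,d\mu\le2E_\tau[\Xi+4\#_S(U)]\le2\Xi+8\sum_l\sum_{y\in S}\psi_l(y).$$

By Proposition 4, the double sum is at most $C|I_u|$. □

### 3.4. Sufficiency of the Conditions

**Proposition 7.** *Under (A) and (B), for $\mu$-almost every $x$ and every $\delta>0$, the expectations of*

$$1-\sum_iW_{ni}(x),\qquad\sum_iW_{ni}(x)^2,\qquad\sum_iW_{ni}(x)\mathbf 1_{\{|X_i-x|>\delta\}}$$

*tend to zero.*

**Proof:** By convexity, it suffices to prove this for the nodal weights, uniformly in $|\zeta-x|\le h_n$. Put

$$D=\int\Phi_n(|y-\zeta|)\,d\mu(y),\qquad\varepsilon=\frac1{nD^2}\int\Phi_n(|y-\zeta|)^2\,d\mu(y).$$

Let $0<a<\rho(x)$. Choose $r_0\le1$ such that $\mu(B(x,r))\ge a\operatorname{vol}B(x,r)$ for $r\le r_0$. Integrating the left inequality of (6) over level sets gives

$$D\ge\theta a2^{-d}\big(V_n-C\Phi_n(r_0)\big).$$

By (A), $\liminf D/V_n\ge\theta2^{-d}\rho(x)$.

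If $\rho(x)=\infty$, the first part of (B) gives $\varepsilon\le1/(nD)\to0$. If $\rho(x)<\infty$, then $\mu(B(x,2r))\le C_x\min(r,1)^d$ for all $r$. The right inequality of (6) then gives $\varepsilon=O(Q_n/(nV_n^2))$, which tends to zero by the second part of (B).

By Chebyshev's inequality, the denominator in (1) is smaller than $nD/2$ with probability at most $4\varepsilon$. The three expectations are thus at most $4\varepsilon$, $8\varepsilon$ and $4\varepsilon+2\Phi_n(\delta/2)/(\theta D)$. □

**Proof of Theorem 1(a):** Put $\mathcal R=\nu^{-1}\int_0^\infty\xi_u\,pu^{p-1}du$. Integrating (8) in case (i), or (13) in case (iii), gives for large $\nu$

$$\int T^p\,d\mu\le C\Big(\frac1\nu\sum_ig_i^p+\mathcal R\Big). \tag{14}$$

In case (ii), integrating (8) over $u\ge\varepsilon$ gives, for every $\varepsilon>0$,

$$\int T\,d\mu\le C\Big(\varepsilon+\frac1\nu\sum_ig_i\log^+\frac{g_i}\varepsilon+\mathcal R\Big). \tag{15}$$

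If $g_i=g(X_i,Y_i)$, Definition 4 gives

$$E\xi_u+E\xi_u^2\le C\Pr\{I_u\ne\emptyset\}\le C\nu\Pr\{g>u\}. \tag{16}$$

In particular $E\mathcal R\le C\,Eg^p$. Taking expectations in (8) for both parities also gives

$$\Pr\Big\{\sum_iW_{ni}(X)\,g(X_i,Y_i)>t\Big\}\le\frac{C\,Eg}t. \tag{17}$$

*Step 1: bounded responses.* Let $f_0$ be bounded, uniformly continuous and close to $f$ in $L^1(\mu)$. With the weights evaluated at $X$, the difference $\hat z_n(X)-f(X)$ equals

$$\sum_iW_{ni}(Y_i-f(X_i))+\Big(\sum_iW_{ni}f_0(X_i)-f_0(X)\Big)+\sum_iW_{ni}(f-f_0)(X_i)+(f_0-f)(X).$$

The first term has second moment $O(E\sum_iW_{ni}^2)$. The first two terms therefore tend to zero in probability by Proposition 7. The last two are small in probability, uniformly in $n$, by (17) and Markov's inequality. Since $\hat z_n-f$ is uniformly bounded, $E\Delta_n(p)\to0$.

*Step 2: convergence in mean.* Take $g=|Y|\mathbf 1_{\{|Y|>b\}}$. By (14)–(16),

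$$\lim_{b\to\infty}\limsup_nE\int\Big(\sum_iW_{ni}g_i\Big)^pd\mu=0.$$

Also $E[g\mid X]\to0$ in $L^p$. Applying Step 1 to $Y\mathbf 1_{\{|Y|\le b\}}$ gives $E\Delta_n(p)\to0$.

*Step 3: large responses.* For $\nu\le n<2\nu$, take $g=|Y|\mathbf 1_{\{|Y|^p>\nu^{1/4}\}}$. In (15) take $\varepsilon=1/\nu$, so that $g\log^+(g/\varepsilon)\le5g\log^+g$. The normalized sums in (14) and (15) tend to zero in mean, and almost surely by the strong law of large numbers. Moreover, $E\mathcal R\to0$.

To prove that $\mathcal R\to0$ almost surely, substitute $v=u^p$. Almost surely $\max_{i<2\nu}|Y_i|^p\le\nu$ for all large $\nu$, and then only $v\le\nu$ contributes. By the Cauchy–Schwarz inequality and (16),

$$E\Big(\frac1\nu\int_0^\nu\xi_{v^{1/p}}\,dv\Big)^2\le\frac{2\sqrt\nu}{\nu^2}\int_0^\nu\sqrt v\,E\xi_{v^{1/p}}^2\,dv\le C\int_0^\nu\sqrt{\frac v\nu}\,\Pr\{|Y|^p>v\}\,dv.$$

The sum of the right side over all powers of two is at most $C\,E|Y|^p$. Hence $\mathcal R\to0$ almost surely.

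Let $\tilde z_n$ and $\tilde f_n$ be the estimate and the regression function for the responses $Y\mathbf 1_{\{|Y|^p\le\nu^{1/4}\}}$. It has been shown that $\int|\hat z_n-\tilde z_n|^pd\mu\to0$ almost surely and in mean. Also, $\tilde f_n\to f$ in $L^p(\mu)$.

*Step 4: truncated responses.* Let $J_n=\int|\tilde z_n-\tilde f_n|^pd\mu$. By Steps 2 and 3, $EJ_n\to0$.

Deleting observation $i$ changes a nodal average by at most $2\nu^{1/(4p)}$ times its nodal weight. It therefore changes $J_n$ by at most $Cn^{1/4}\int W_{ni}\,d\mu$.

Apply (8) with $g_i=1$ and all other values zero, and integrate over $1/\nu\le u\le1$. By Minkowski's inequality,

$$\Big\|\int W_{ni}\,d\mu\Big\|_{12}\le\frac{C\log n}n.$$

The value of $J_n$ after the deletion does not depend on observation $i$. The Doob martingale differences of $J_n$ thus have $L^{12}$ norms at most $Cn^{-3/4}\log n$. Burkholder's inequality gives, for every $\theta$-model,

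$$\Pr\{|J_n-EJ_n|>\varepsilon\}\le C\varepsilon^{-12}n^{-3}(\log n)^{12}. \tag{18}$$

By the Borel–Cantelli lemma, $J_n\to0$ almost surely. With Step 3, this gives $\Delta_n(p)\to0$ almost surely. □

### 3.5. Necessity of the Conditions

**Proof of Theorem 1(b):** For bounded distributions, the hypothesis implies $E\Delta_n(1)\to0$ and $E\Delta_n(2)\to0$. By (6),

$$W_{ni}(x)\ge\frac{\theta^2\,\Phi_n(2|X_i-x|)}{1+\sum_{k\ne i}\Phi_n(|X_k-x|/2)}.$$

Independence and Jensen's inequality then give, for $q=1,2$ and every Borel set $A$,

$$E\sum_i\mathbf 1_A(X_i)W_{ni}(x)^q\ge\frac{\theta^{2q}\,n\int_A\Phi_n(2|y-x|)^q\,d\mu(y)}{\big(1+n\int\Phi_n(|y-x|/2)\,d\mu(y)\big)^q}. \tag{19}$$

If $Y$ is a fair random sign independent of $X$, then $E\Delta_n(2)$ is the $\mu$-integral of the left side with $q=2$ and $A=\mathbb R^d$.

*First part of (B).* Suppose that $\liminf nV_n=0$. Construct a Cantor set in stages, starting from $[0,1]^d$.

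Suppose the current stage consists of $m$ equal disjoint cubes of total volume $v$. Choose $n\ge m$, larger than all earlier choices, with $nV_n\le v$. Subdivide all the cubes equally into a total of $m'\in[n,2^dn]$ cubic cells of side $\ell$. In each cell keep a concentric closed cube of side at most $\ell/2$, so small that $\Phi_n\ge\frac12$ at twice its diameter.

Let $\mu$ be the probability measure giving equal mass to the cubes of each stage. Fix a stage and a point $x$ of the support. For $q=2$, the cube containing $x$ contributes at least $\theta^42^{-d-2}$ to the numerator in (19).

If $y$ lies in another cube, then $|y-x|\ge\ell/2$. Every $y'$ in the cell of $y$ therefore satisfies $|y'-x|/\kappa\le|y-x|/2$, where $\kappa=2+4\sqrt d$. Since $m'\ell^d=v$,

$$n\int\Phi_n(|y-x|/2)\,d\mu(y)\le\frac n{m'}+\frac nv\int_{[0,1]^d}\Phi_n(|y'-x|/\kappa)\,dy'\le1+\kappa^d.$$

With random signs as responses, $E\Delta_n(2)$ stays bounded away from zero along the chosen values of $n$. This contradiction proves that $\liminf nV_n>0$.

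*The remaining conditions.* Let $\mu$ be uniform on the unit ball. By the part just proved, the bracket in the denominator of (19) is $O(nV_n)$ for $|x|\le1$. Random signs and the points $|x|\le\frac12$ give

$$Q_n/(nV_n^2)=O(E\Delta_n(2))\to0.$$

For $0<\delta\le1$, take $A=B(0,\delta/8)$ and $Y=\mathbf 1_A(X)$. Using (19) with $q=1$ at the points of $B(0,\delta/4)\setminus A$ gives $\Phi_n(\delta)/V_n=O(E\Delta_n(1))\to0$. Larger $\delta$ follow by monotonicity. □

**Proof of Theorem 1(c):** Suppose that $\limsup L(\Phi_n)=\infty$. For each $k\ge1$, put $m=\lceil e^{k^2}\rceil$. Choose $n=n_k\ge2^{k+1}(m+1)$, increasing with $k$, such that $\Phi=\Phi_n$ has a staircase of length $2m+\lceil\log_2(1/\theta)\rceil+1$. Write $h=h_n$.

The last $2m$ terraces have height below $\theta$, so they lie beyond $10h$. Keep every second one, starting with the second. Relabel them $1,\dots,m$ and put $b_0=h$. Then

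$$b_j-a_j\ge2b_{j-1},\qquad b_{j-1}\ge h,\qquad\Phi(a_{j+1})\le\tfrac12\Phi(a_j).$$

The $k$-th group of atoms consists of $x_j=x_0+(b_j-h)e$, $0\le j\le m$, where $e$ is a unit vector. Each atom has mass $1/n$. If $j\ge1$ and $|\zeta-x_j|\le h$, then

$$|\zeta-x_0|\le b_j,\qquad|\zeta-x_l|\ge a_{\max(j,l)}\quad(l\ne j). \tag{20}$$

Put the mass not used by the groups on one further atom. Every profile vanishes at infinity, so the groups can be placed successively far from each other and from that atom. Do this so that, for each $k$, any $n_k$ points of the support outside group $k$ contribute at most $\Phi(a_m)$ to the denominator of (1) at these nodes.

Let $Y=n_k/k^2$ at the atom $x_0$ of group $k$, and $Y=0$ elsewhere. Then $EY=\sum k^{-2}<\infty$.

Fix $k$, and let $Z_l$ be the number of the first $n_k$ observations at $x_l$. Put

$$H_j=1+\sum_{l<j}Z_l+\sum_{l>j}2^{j-l}Z_l,\qquad F_j=\{Z_0=1,\ Z_j=0,\ H_j\le60j\}.$$

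Here $\Pr\{Z_0=1,Z_j=0\}=(1-2/n)^{n-1}\ge\frac1{10}$ and $EH_j\le3j$. Hence $\Pr(F_j)\ge\frac1{20}$.

On $F_j$, by (20), the denominator of (1) is at most $\Phi(a_j)H_j$ and the numerator is at least $nk^{-2}\Phi(a_j)/2$. Since $f(x_j)=0$,

$$\Delta_{n_k}(1)\ge\frac1{120k^2}\sum_{j=1}^m\frac{\mathbf 1_{F_j}}j.$$

Let $s=\sum_{j\le m}1/j\ge k^2$. The last sum lies in $[0,s]$ and has mean at least $s/20$, so it is at least $s/40$ with probability at least $1/40$. Therefore $\Pr\{\Delta_{n_k}(1)\ge1/4800\}\ge1/40$ for every $k$. □

### 3.6. Applications

#### 3.6.1. Kernels of Fixed Shape

**Corollary 1.** *Consider $\theta$-models with $\Phi_n(r)=\varphi(r/\omega_n)$, where $\varphi$ is a profile and $\int_{\mathbb R^d}\varphi(|x|)\,dx<\infty$. For $1<p<\infty$, strong universal consistency in $L^p$ holds if and only if $\omega_n\to0$ and $n\omega_n^d\to\infty$. For $p=1$ it holds if and only if, in addition,*

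$$\text{there is }a>0\text{ such that }\varphi(r+a)\le\tfrac12\varphi(r)\text{ for all }r\ge0. \tag{21}$$

**Proof:** Condition (A) forces $\omega_n\to0$, because $\varphi$ is continuous at zero. When $\omega_n\to0$, both $V_n$ and $Q_n$ have order $\omega_n^d$. Monotonicity and integrability give $r^d\varphi(r)\to0$. Hence (A) holds, and (B) reduces to $n\omega_n^d\to\infty$.

By scaling, $L(\Phi_n)=L(\varphi)$. Under (21) every terrace is shorter than $2a$. In a staircase, $b_2$ is bounded away from zero because $\varphi(a_2)\le\frac12$, and $b_m-a_m\ge2^{m-3}b_2$ for $m\ge3$. Thus $L(\varphi)<\infty$.

If (21) fails, there are terraces of every length $a$, and their heights are at most $2\varphi(a)\to0$. Any staircase can then be extended. □

The Gaussian, the exponential and all compactly supported profiles satisfy (21). The profiles $e^{-\sqrt r}$ and $(1+r^2)^{-d}$ do not. With the usual widths they are strongly universally consistent in every $L^p$ with $1<p<\infty$, but no choice of widths makes them universally consistent in $L^1$.

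#### 3.6.2. Complexity Chosen from the Data

**Corollary 2.** *Consider the Gaussian algorithm of [1], with its cubic mesh extended to $\mathbb R^d$. Let $\hat c_n$ be any data-dependent integer complexities with $\hat c_n\to\infty$ and $\hat c_n^{\,d}/n\to0$ almost surely. Then $\Delta_n(p)\to0$ almost surely for every $1\le p<\infty$ and every distribution with $E|Y|^p<\infty$.*

**Proof:** The numbers $\theta$ and $L(\Phi)$ do not depend on the complexity $c$, so Step 3 holds uniformly in $c$. Write $J_n(c)$ for the quantity in Step 4 and $e_n(c)=EJ_n(c)$. By (18) and a union bound, $\max_{c\le n}|J_n(c)-e_n(c)|\to0$ almost surely.

By Step 4 and the proof of Corollary 1, $e_n(c_n)\to0$ along every deterministic sequence with $c_n\to\infty$ and $c_n^d/n\to0$. The same therefore holds along almost every realization of $\hat c_n$. □

#### 3.6.3. A Kernel at the Threshold of Overfitting

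Take no mesh and $\Phi_n(r)=\min\{1,(\omega_n/r)^d\}$, a bounded version of the kernel in [12]. Condition (A) again forces $\omega_n\to0$. In that case $V_n$ has order $\omega_n^d\log(1/\omega_n)$ and $Q_n$ has order $\omega_n^d$. For $1<p<\infty$, Theorem 1 gives strong universal consistency exactly when

$$\omega_n\to0\qquad\text{and}\qquad\liminf n\,\omega_n^d\log(1/\omega_n)>0.$$

This range includes widths with $n\omega_n^d\to0$.

In [1], overfitting is diagnosed by comparing the *full* model, which uses an observation to estimate its own value, with the *restricted* model, which omits it. Let $X$ be uniform on $[0,1]^d$, and let $nV_n\to a\in(0,\infty)$. At an interior point, the kernel sum over the other observations has mean tending to $a$ and variance $O(nQ_n)\to0$. The weight of an observation in its own full estimate thus tends in probability to $1/(1+a)$.

This weight can be arbitrarily close to one while the method remains strongly universally consistent in $L^2$. Universal consistency is lost when $a=0$.

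## 4. Discussion

Each condition of Theorem 1 has a separate role. Condition (A) makes the averages local. Condition (B) removes the noise, its first part governing the singular component of the design and its second part the absolutely continuous component. Condition (C) prevents one large response from influencing isolated points at unboundedly many scales. In the counterexample that influence is $\sum1/j$, which diverges, whereas $\sum1/j^p$ converges for $p>1$. This explains why (C) appears only in $L^1$.

Under (5), the mesh does not enter the conditions. The interpolation proposed in [1] is therefore universally consistent exactly when the underlying kernel average is.

The theorem concerns independent data and monotone radial profiles, and it gives no rates of convergence. The necessity of (C) is proved with designs that may have unbounded support. The exact condition for $p=1$ on a fixed bounded domain remains open, as do the cases of meshes coarser than the kernel and of spatially correlated noise.
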